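\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\setlist[enumerate,1]{label={\normalfont(\roman*)},itemsep=0pt,topsep=2pt}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbf{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\bl}{{\boldsymbol{\lambda}}}
\newcommand{\bPi}{\boldsymbol{\Pi}}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\LS}{LSF}
\DeclareMathOperator{\exc}{exc}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{\large\bfseries THE TWO WAYS IN WHICH A LOCATION-SCATTER FAMILY WITH A
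NORMALIZED GENERATOR CAN BE ALMOST CLOSED UNDER BARYCENTERS}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\vspace{-1.5cm}

\begin{abstract}
For every $n\geq2$ we construct a normalized smooth probability density on $\R^n$,
at squared $2$-Wasserstein distance at least $n-C\log n$ from all radially symmetric
measures, whose location-scatter family is closed under barycenters up to an error
bounded independently of $n$. The error is the excess in the barycenter functional
for scatter matrices of operator norm at most one, and its trivial bound is $n$.
The approximate barycenter is given by the arithmetic mean of the scatter matrices,
not by the Gaussian fixed-point equation. We then prove that there is no third
mechanism. For every normalized generator, the worst-case error is comparable, with
absolute constants, to the smaller of two quantities: the squared distance of the
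generator from radial symmetry, and the defect of flatness of the family.
\end{abstract}

\section{Introduction}

Let $(\mathcal P_2(\R^n),W_2)$ be the quadratic Wasserstein space, with $n\geq2$.
Following Agueh and Carlier \cite{AC}, a barycenter of $\mu_1,\dots,\mu_N$ with
weights $\bl=(\lambda_1,\dots,\lambda_N)$, where $\lambda_j\geq0$ and
$\sum_j\lambda_j=1$, is a minimizer of
\[
J(\nu):=\sum_{j=1}^N\lambda_jW_2^2(\mu_j,\nu),\qquad \nu\in\mathcal P_2(\R^n).
\]
We call $\exc(\nu):=J(\nu)-\min J$ the \emph{excess} of $\nu$. For two measures with
equal weights, the barycenters are the midpoints of geodesics.

A natural place to look for explicit barycenters is the location-scatter family
\[
\LS(\mu):=\{(x\mapsto Ax+b)_\#\mu:\ A\text{ symmetric positive definite},\ b\in\R^n\}.
\]
Throughout, the generator $\mu$ is \emph{normalized}, that is, it has zero mean and
identity covariance, and $\mu_A:=A_\#\mu$. Corollary 4.5 of \cite{AE} asserted that
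$\LS(\mu)$ contains the barycenters of its elements whenever $\mu$ has a density.
Aldrigo \cite{Al} disproved this in the plane. He also showed that the conclusion
holds for every radially symmetric $\mu$. In that case the only barycenter of
$\mu_{A_1},\dots,\mu_{A_N}$ is $\mu_{X_\bl}$, where $X_\bl$ is the positive definite
solution of the Gaussian fixed-point equation of \cite{AC},
\begin{equation}\label{eq:X}
X_\bl^2=\sum_{j=1}^N\lambda_j(X_\bl A_j^2X_\bl)^{1/2}.
\end{equation}

We determine how far radial symmetry can be relaxed if closure is required only up to
an error that is small compared with the dimension. Translations can be removed
\cite[Lemma 4]{Al} and the problem is homogeneous, so we take $\mu_j=\mu_{A_j}$ with
$A_j$ in one of the sets of symmetric matrices
\[
\cS:=\{0\leq A\leq I\},\qquad \cS_\kappa:=\{\kappa^{-1}I\leq A\leq I\}\quad(\kappa\geq1).
\]
The \emph{closure defect} of $\mu$ is
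\[
\Delta(\mu):=\sup\ \inf_{\nu\in\LS(\mu)}\exc(\nu),
\]
the supremum being over all $N$, all weights and all positive definite
$A_1,\dots,A_N\in\cS$. We write $\Delta_2(\mu)$ for the same quantity restricted to
$N=2$ and $\bl=(1/2,1/2)$. We compare these defects with
\[
\rho(\mu):=\inf_{\nu\text{ radially symmetric}}W_2(\mu,\nu),\qquad
\Phi(\mu):=\max_{A,B\in\cS}\big(|A-B|^2-W_2^2(\mu_A,\mu_B)\big),
\]
where $|\cdot|$ is the Frobenius norm. The coupling $(Ax,Bx)$ has cost $|A-B|^2$, so
$\Phi$ measures how far $A\mapsto\mu_A$ is from being an isometry. We call it the
\emph{flatness defect}. The numbers $\Delta$, $\rho^2$ and $\Phi$ all lie in $[0,n]$.

Smallness of $\rho$ and smallness of $\Phi$ each give approximate closure, with
different formulas.

\begin{proposition}\label{prop:formulas}
Let $\mu$ be normalized, let $A_1,\dots,A_N\in\cS_\kappa$, and set
$A_\bl:=\sum_j\lambda_jA_j$. Then, for every barycenter $\bar\mu$ of
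$\mu_{A_1},\dots,\mu_{A_N}$ with weights $\bl$,
\begin{align}
\exc(\mu_{X_\bl})&\leq4\rho(\mu)^2,& W_2(\bar\mu,\mu_{X_\bl})&\leq4\kappa\rho(\mu),\label{eq:bures}\\
\exc(\mu_{A_\bl})&\leq\Phi(\mu)/2,& W_2(\bar\mu,\mu_{A_\bl})&\leq\kappa\sqrt{\Phi(\mu)}.\label{eq:arith}
\end{align}
\end{proposition}

The estimates \eqref{eq:bures} are a stable form of Aldrigo's theorem. Our first
result shows that \eqref{eq:arith} applies to generators whose distance from radial
symmetry is almost the largest possible. Here and below, $c$ and $C$ are positive
absolute constants.

\begin{theorem}\label{th:example}
Let $n\geq2$.
\begin{enumerate}
\item Let $x_1,\dots,x_m$ be independent standard Gaussian vectors in $\R^n$, with
$m\geq n^3$, and let $\Sigma:=\frac1m\sum_ix_i\otimes x_i$. With probability at least
$9/10$, the uniform measure $\mu$ on the points $\pm\Sigma^{-1/2}x_i$ satisfies
\[
\Phi(\mu)\leq C\log m\quad\text{and}\quad\rho(\mu)^2\geq n-C\log m.
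\]
\item There is a normalized $\mu$ on $\R^n$, with a smooth positive density, such that
\[
\Phi(\mu)\leq C\quad\text{and}\quad\rho(\mu)^2\geq n-C\log n.
\]
\end{enumerate}
\end{theorem}

For the generator in (ii) and matrices in $\cS_\kappa$, every barycenter is therefore
within distance $C\kappa$ of $\mu_{A_\bl}$, whatever $n$ and $N$ are. By contrast,
\eqref{eq:X} can miss it by a distance of order $\sqrt n$ (Remark \ref{rem:differ}).

Our main result is the matching lower bound. Up to an absolute constant, no rule for
choosing an element of the family has a smaller worst-case excess than the better of
the two formulas, even if only midpoints are considered.

\begin{theorem}\label{th:main}
For every $n\geq2$ and every normalized $\mu\in\mathcal P_2(\R^n)$,
\[
c\min\{\rho(\mu)^2,\Phi(\mu)\}\ \leq\ \Delta_2(\mu)\ \leq\ \Delta(\mu)\ \leq\
\min\{4\rho(\mu)^2,\Phi(\mu)/2\}.
\]
Moreover $12\rho(\mu)^2+3\Phi(\mu)\geq\lfloor n/2\rfloor$, so $\rho^2$ and $\Phi$
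cannot both be small compared with $n$.
\end{theorem}

In terms of the distance of barycenters from the family, this gives the following
classification.

\begin{corollary}\label{cor:asymptotic}
For each $n\geq2$, let $\mu^n$ be normalized on $\R^n$. The following are equivalent
as $n\to\infty$.
\begin{enumerate}
\item For every fixed $\kappa$, all barycenters of measures $\mu^n_{A_j}$ with
$A_j\in\cS_\kappa$ are at distance $o(\sqrt n)$ from $\LS(\mu^n)$, uniformly in $N$,
the weights and the matrices.
\item For every fixed $\kappa$, some midpoint of $\mu^n_A$ and $\mu^n_B$ is at
distance $o(\sqrt n)$ from $\LS(\mu^n)$, uniformly in $A,B\in\cS_\kappa$.
\item $\min\{\rho(\mu^n)^2,\Phi(\mu^n)\}=o(n)$.
\end{enumerate}
\end{corollary}

Finally, we record two limits on how flat a family can be.

\begin{proposition}\label{prop:limits}
Let $n\geq2$ and let $\mu$ be normalized. Then $\Phi(\mu)\geq1/10$. If the relative
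entropy of $\mu$ with respect to the standard Gaussian measure is at most $Ln$, then
$\Phi(\mu)\geq ce^{-9L}n$. In particular, $\Phi(\mu)\geq cn$ if $\mu$ is log-concave.
\end{proposition}

Together with Theorem \ref{th:main}, this shows that the closure defect obtained from
Theorem \ref{th:example}(ii) has the smallest possible order among generators with
$\rho\geq1$, and that no such example is log-concave when $n$ is large.

The closest earlier work is \cite{Al}, which concerns exact closure. The equality
case of Gelbrich's bound \cite{Ge} underlies the radial mechanism. Upper and lower
bounds for distances between affine images of one measure are studied in \cite{HK},
and elliptical laws with different generators in \cite{AR}. The idea behind Theorem
\ref{th:example}(i) is familiar from planted matching problems \cite{DCK,KN}: between
two correlated Gaussian samples of size $m$, the true pairing is optimal once the
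dimension is large compared with $\log m$. We need a version that is uniform over all
pairs of scatter matrices. We are not aware of an earlier form of Theorem
\ref{th:main}.

\medskip
\textbf{Structure of the paper.} Section \ref{sec:notation} collects the tools and
proves Proposition \ref{prop:formulas}. Section \ref{sec:examples} contains the
examples and the proof of Proposition \ref{prop:limits}. Section \ref{sec:proof} is
devoted to Theorem \ref{th:main} and its corollary.

\section{Notation and preliminaries}\label{sec:notation}

The values of $c$ and $C$ may change from line to line. We write $\|M\|$ for the
operator norm of a matrix, $u\otimes v:=uv^t$, and $\|Y\|_2:=(\E|Y|^2)^{1/2}$ for a
random vector. A \emph{$k$-frame} is an $n\times k$ matrix $U$ with orthonormal
columns $u_1,\dots,u_k$. The notation $\mu_M:=M_\#\mu$ is used for rectangular
matrices too. If $Z\sim\mu$, then $\|MZ\|_2=|M|$.

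We use the gluing lemma freely. In particular, every coupling of $\mu_A$ and $\mu_B$
is the law of $(AZ,BZ')$ for some $Z,Z'\sim\mu$. Expanding the squares gives
\begin{equation}\label{eq:Phi}
\Phi(\mu)/2=\max\big\{\E\la AZ,B(Z'-Z)\ra:\ A,B\in\cS,\ Z,Z'\sim\mu\big\}.
\end{equation}
For an orthogonal matrix $R$, let $d(R):=W_2(\mu_R,\mu)$. Then
\begin{equation}\label{eq:d}
d(RR')\leq d(R)+d(R'),\qquad d(R^{-1})=d(R),\qquad d(R)\leq2\rho(\mu).
\end{equation}

The number $\sqrt{J(\nu)}$ is $1$-Lipschitz in $\nu$, and it changes by at most
$\max_j|A_j-A_j'|$ when the matrices $A_j\in\cS$ are replaced by $A_j'\in\cS$. Both
$\inf_{\LS(\mu)}J$ and $\min J$ are at most $J(\delta_0)\leq n$. Hence, under this
replacement,
\begin{equation}\label{eq:lip}
\inf_{\LS(\mu)}\exc\quad\text{changes by at most}\quad4\sqrt n\,\max_j|A_j-A_j'|.
\end{equation}
Thus singular matrices may be allowed in the definitions of $\Delta$ and $\Delta_2$.

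We recall two known results.

\begin{theorem}[Agueh--Carlier \cite{AC}; see also {\cite[Theorem 3]{Al}}]\label{th:AC}
The minimum of $J$ equals the minimum of
$\frac12\sum_{i,j}\lambda_i\lambda_j\|Y_i-Y_j\|_2^2$ over all couplings
$Y_j\sim\mu_j$. The barycenters are the laws of $\sum_j\lambda_jY_j$ for the
minimizing couplings.
\end{theorem}

\begin{theorem}[Araki--Yamagami \cite{AY}]\label{th:AY}
For matrices $M,M'$ of the same size,
$|(M^tM)^{1/2}-(M'^tM')^{1/2}|\leq\sqrt2\,|M-M'|$.
\end{theorem}

Let $S,T$ be symmetric positive semidefinite, let $Z\sim\mu$, and let $Y$ be centered
with covariance $T^2$. Applying Theorem \ref{th:AY} to the finite-rank operators
$u\mapsto\la u,Y\ra$ and $u\mapsto\la u,SZ\ra$ from $\R^n$ to $L^2$, we get
$|T-S|\leq\sqrt2\|Y-SZ\|_2$. Therefore
\begin{equation}\label{eq:root}
\|Y-TZ\|_2\leq3\|Y-SZ\|_2.
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop:formulas}]
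For \eqref{eq:bures} we complete the square as in \cite[Section 4]{Al}; compare
\cite[(20)]{AR}. Write $X:=X_\bl$ and take polar decompositions $XA_j=H_jR_j$, where
$H_j=(XA_j^2X)^{1/2}$ and $R_j$ is orthogonal. The square root is operator monotone,
so $\kappa^{-1}X\leq H_j\leq X$. By \eqref{eq:X}, $X\in\cS_\kappa$, and hence
$\kappa^{-2}I\leq H_j\leq I$. For every square-integrable $Y$ and all $Z_j\sim\mu$,
\eqref{eq:X} also gives
\[
\sum_j\lambda_j\|XY-A_jZ_j\|_2^2=J_0+\sum_j\lambda_j\|H_j^{1/2}(Y-R_jZ_j)\|_2^2,
\qquad J_0:=\sum_j\lambda_j|A_j|^2-|X|^2.
\]
By \eqref{eq:d}, we obtain $J_0\leq\min J\leq J(\mu_X)\leq J_0+4\rho^2$. Now let
$XY\sim\bar\mu$ be optimally coupled with each $A_jZ_j$. The identity shows that
$\|Y-R_jZ_j\|_2\leq2\kappa\rho$ for some $j$. So the law of $Y$ is within
$2\kappa\rho+2\rho$ of $\mu$, and \eqref{eq:bures} follows from $\|X\|\leq1$.

For \eqref{eq:arith}, Theorem \ref{th:AC} yields
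\[
\min J\geq\frac12\sum_{i,j}\lambda_i\lambda_j\big(|A_i-A_j|^2-\Phi\big)
=\sum_j\lambda_j|A_j-A_\bl|^2-\frac\Phi2\geq J(\mu_{A_\bl})-\frac\Phi2.
\]
Write $\bar\mu$ as the law of $\sum_j\lambda_jA_jZ_j$ for a minimizing coupling, and
compare it with the coupling in which all $Z_j$ are equal. Since
$A_i-\kappa^{-2}A_j^{-1}\in\cS$, \eqref{eq:Phi} gives
\[
0\leq\sum_{i,j}\lambda_i\lambda_j\E\la A_iZ_i,A_j(Z_j-Z_i)\ra
\leq\frac\Phi2-\frac1{2\kappa^2}\sum_{i,j}\lambda_i\lambda_j\|Z_i-Z_j\|_2^2.
\]
For each $i$ we have $W_2^2(\bar\mu,\mu_{A_\bl})\leq
\|\sum_j\lambda_jA_j(Z_j-Z_i)\|_2^2\leq\sum_j\lambda_j\|Z_j-Z_i\|_2^2$. Averaging over
$i$ concludes the proof.
\end{proof}

\section{Almost flat families}\label{sec:examples}

Let $x_i$ and $\Sigma$ be as in Theorem \ref{th:example}(i). The matrix $\Sigma$ is
almost surely invertible, and the vectors $y_i:=\Sigma^{-1/2}x_i$ satisfy
$\frac1m\sum_iy_i\otimes y_i=I$. For $z\in(\R^n)^m$ and an orthogonal $m\times m$
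matrix $O$, put
\[
q_z(O,A,B):=\frac1m\sum_{i,j}(O-I)_{ij}\la Az_i,Bz_j\ra.
\]

\begin{lemma}\label{lem:gauss}
Let $m\geq n^3$ and let $\cG$ be a finite set of orthogonal $m\times m$ matrices.
With probability at least $9/10$,
\[
q_y(O,A,B)\leq C\Big(1+\frac{\log\#\cG}m\Big)\qquad\forall\,O\in\cG,\ A,B\in\cS.
\]
\end{lemma}

\begin{proof}
Fix $O,A,B$. Then $mq_x=\la x,Hx\ra$, where $H$ is the symmetric part of the
Kronecker product of $O-I$ and $AB$. We have $\|H\|\leq2$,
$|O-I|^2=2\tr(I-O)$ and $|AB|^2=\tr(A^2B^2)\leq\tr(AB)$. Hence $|H|^2\leq-2\tr H$.
Since $-\log(1-s)\leq s+s^2$ for $|s|\leq1/2$,
\[
\log\E e^{mq_x/8}=-\tfrac12\log\det(I-H/4)\leq\tfrac18\tr H+\tfrac1{32}|H|^2\leq0.
\]
By the volume bound, $\cS$ has a $1/n$-net in operator norm with at most $(3n)^{n^2}$
elements. By Markov's inequality and a union bound, with probability at least $19/20$,
\[
mq_x\leq8\log\big(20\,\#\cG\,(3n)^{2n^2}\big)\leq C(m+\log\#\cG)
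\]
for all $O\in\cG$ and all $A,B$ in the net.

Next, $\E|\Sigma-I|^2=n(n+1)/m\leq2/n$. So, with probability at least $19/20$,
\[
|x-y|^2=m|\Sigma^{1/2}-I|^2\leq m|\Sigma-I|^2\leq40m/n.
\]
As $|y|^2=mn$, this gives $|q_x-q_y|\leq\frac2m|x-y|(|x|+|y|)\leq C$. Finally, moving
$A$ and $B$ to the net changes $q_y$ by at most $4|y|^2/(mn)=4$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:example}]
We first estimate $\rho$ for any normalized $\mu$ concentrated on $m$ lines
$\R e_1,\dots,\R e_m$, with $|e_i|=1$. A radially symmetric vector can be written as
$Y=|Y|\Theta$, with $\Theta$ uniform on the sphere and independent of $|Y|$. By
concentration on the sphere, $h:=\max_i|\la e_i,\Theta\ra|$ satisfies
$\E h^2\leq C(\log m)/n$. For any coupling with $Z\sim\mu$ we have
$\la Z,Y\ra\leq|Z||Y|h$, so
\begin{equation}\label{eq:far}
\|Z-Y\|_2^2\geq n-2\sqrt n\,\|Y\|_2\|h\|_2+\|Y\|_2^2\geq n-n\E h^2\geq n-C\log m.
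\end{equation}

(i) A coupling $(Z,Z')$ of $\mu$ with itself induces a coupling of two uniform
indices in $\{1,\dots,m\}$. By Birkhoff's theorem,
\[
\E\la AZ,BZ'\ra\leq\max_\pi\frac1m\sum_i|\la Ay_i,By_{\pi(i)}\ra|,
\]
where $\pi$ runs over the permutations. Let $\cG$ be the set of the $2^mm!$ signed
permutation matrices. By \eqref{eq:Phi}, $\Phi/2$ is at most the maximum of $q_y$
over $\cG\times\cS\times\cS$. Lemma \ref{lem:gauss} and \eqref{eq:far} give the claim.

(ii) We remove the permutations by putting the points at different scales. Let
$m:=n^3$, let $\cG$ be the set of the $2^m$ diagonal matrices with entries $\pm1$,
and fix $y$ satisfying the conclusion of Lemma \ref{lem:gauss}. Set $r:=mn$. Let
$\mu$ give mass $r^{-2i}/(2m)$ to each of the points $\pm r^iy_i$, $1\leq i\leq m$,
and the remaining mass to the origin. This measure is normalized.

If $Z,Z'\sim\mu$, the event $\{Z=\pm r^iy_i,\ Z'=\pm r^jy_j\}$ has probability at
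most $r^{-2\max\{i,j\}}/m$. Since $(\sum_i|y_i|)^2\leq m^2n$,
\[
\E\la AZ,BZ'\ra\leq\frac1m\sum_{i,j}r^{-|i-j|}|\la Ay_i,By_j\ra|
\leq\frac1m\sum_i|\la Ay_i,By_i\ra|+1.
\]
Hence $\Phi/2\leq1+\max q_y\leq C$, and \eqref{eq:far} applies. To obtain a smooth
positive density, replace $\mu$ by the law of $\sqrt{1-\eps^2}\,Z+\eps G$, with $G$
standard Gaussian and independent of $Z$. This law is normalized and tends to $\mu$
in $W_2$ as $\eps\downarrow0$. Both $\rho$ and $\Phi$ are $W_2$-continuous, so any
sufficiently small $\eps$ will do.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:limits}]
Let $Z,\tilde Z\sim\mu$ be independent, $\xi:=\tilde Z-Z$ and $A,B\in\cS$. Put
$Z':=\tilde Z$ if $\la A\xi,B\xi\ra<0$, and $Z':=Z$ otherwise. This event is
invariant under exchanging $Z$ and $\tilde Z$. Thus $Z'\sim\mu$, and by
\eqref{eq:Phi},
\[
\Phi\geq2\E\la AZ,B(Z'-Z)\ra=\E\la A\xi,B\xi\ra_-,
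\]
where $s_-:=\max\{-s,0\}$. Let $A,B$ be the projections onto two lines at angle
$\pi/3$ in a fixed plane. If $(r,\varphi)$ are the polar coordinates of the projection
of $\xi$ to that plane, with $\varphi$ measured from the bisector, then
$\la A\xi,B\xi\ra=\frac{r^2}4(\frac12+\cos2\varphi)$ and $\E r^2=4$. Averaging over
the rotations of the two lines gives $\Phi\geq(\sqrt3-\pi/3)/(2\pi)>1/10$.

Now assume the entropy bound and put $a:=e^{-L}$. By the first part we may suppose
$an>4$. Let $\gamma$ be the standard Gaussian measure. For a normalized measure, the
dimensional Talagrand inequality (see \cite{BGG}) reads
$W_2^2(\mu,\gamma)\leq2n(1-a)$. So, if $G\sim\gamma$ and $T$ is the Brenier map from
$\gamma$ to $\mu$, the matrix $H:=\E[T(G)\otimes G]$ has $\tr H\geq an$. As
$\|H\|\leq1$, at least $an/2$ of its singular values are at least $a/2$.

We can therefore choose $k\geq an/6$, orthonormal left singular vectors
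$u_1,u_1',\dots,u_k,u_k'$, and an orthogonal matrix $O$ with
$\la OH^tu_i,H^tu_i'\ra\geq a^2/4$ for all $i$. Let $\tilde G$ be an independent copy
of $G$, $s:=a^2/8$, $Z:=T(G)$ and $Z':=T(sOG+\sqrt{1-s^2}\,\tilde G)$. Expand in
Hermite polynomials. The linear part of $\la u,T(x)\ra$ is $\la H^tu,x\ra$, and the
terms of degree at least two contribute at most $s^2$ in absolute value. Hence
\[
\E\la u_i,Z\ra\la u_i',Z'\ra\geq sa^2/4-s^2=a^4/64=:b.
\]
Set $v_i:=\frac b8u_i+(1-\frac{b^2}{64})^{1/2}u_i'$, and apply \eqref{eq:Phi} to the
projections onto the span of the $u_i$ and the span of the $v_i$. We get
\[
\frac\Phi2\geq\frac b8\sum_i\E\la u_i,Z\ra\la v_i,Z'-Z\ra
\geq\frac{kb}8\Big(\frac b2-\frac b4\Big)\geq ca^9n.
\]
Finally, a normalized log-concave density is bounded by $C^n$, by the solution of the
slicing problem \cite{KL}. Its relative entropy is thus at most $Cn$.
\end{proof}

\section{Proof of Theorem \ref{th:main}}\label{sec:proof}

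Fix a normalized $\mu$ and set $\delta:=2\sqrt{\Delta_2(\mu)}$. We have to show that
$\rho\leq C\delta$ whenever $\delta^2$ is much smaller than $\Phi$. We first find two
different frames along which $\mu$ has almost the same marginal. We then convert this
coincidence into rotations that almost preserve $\mu$, and spread these over the whole
rotation group in a number of steps that does not depend on $n$.

\begin{lemma}\label{lem:mid}
For all $A,B\in\cS$ there are $Z,Z_1,Z_2\sim\mu$ and a symmetric $S\geq0$ such that
\[
\|AZ_1-BZ_2\|_2^2\leq W_2^2(\mu_A,\mu_B)+\delta^2\quad\text{and}\quad
\|AZ_1+BZ_2-SZ\|_2\leq\delta.
\]
\end{lemma}

\begin{proof}
Consider $J$ for $\mu_A,\mu_B$ with equal weights, so that
$\min J=W_2^2(\mu_A,\mu_B)/4$. Translating a centered measure increases $J$, and
$S\mapsto J(\mu_{S/2})$ is continuous and coercive. Hence
$\inf_{\LS(\mu)}J=J(\mu_{S/2})$ for some $S\geq0$. Couple $SZ/2$ optimally with $AZ_1$
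and with $BZ_2$. By the parallelogram law,
\[
\|AZ_1-BZ_2\|_2^2+\|AZ_1+BZ_2-SZ\|_2^2=4J(\mu_{S/2})\leq W_2^2(\mu_A,\mu_B)+\delta^2.
\]
The first term is at least $W_2^2(\mu_A,\mu_B)$, so both claims follow.
\end{proof}

A \emph{$k$-system} is a tuple $\bPi=(\Pi_1,\dots,\Pi_k)$ of mutually orthogonal
two-dimensional subspaces of $\R^n$. A \emph{rotation of $\bPi$} rotates each $\Pi_i$
by some angle $\psi_i$ and fixes the orthogonal complement of their sum. We denote by
$\omega(\bPi)$ the maximum of $d(R)$ over all rotations $R$ of $\bPi$.

\begin{lemma}\label{lem:rot}
If $R$ is a rotation of a $k$-system with angles $\psi_i\in[0,1]$, then
\[
\sum_i\psi_i^2\leq3\Phi+3d(R)^2.
\]
\end{lemma}

\begin{proof}
Choose unit vectors $u_i\in\Pi_i$ and $Z,Z'\sim\mu$ with $\|Z'-RZ\|_2=d(R)$. Then
\[
2\E\la u_i,Z\ra\la Ru_i,Z'\ra=2-\E\la Ru_i,Z'-RZ\ra^2.
\]
Applying \eqref{eq:Phi} to $A=\sum_iu_i\otimes u_i$ and $B=RAR^t$, we obtain
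\[
\Phi\geq\sum_i2\cos\psi_i(1-\cos\psi_i)-d(R)^2.
\]
It remains to note that $2\cos\psi(1-\cos\psi)\geq\psi^2/3$ on $[0,1]$.
\end{proof}

\begin{lemma}\label{lem:frames}
There are absolute constants $c_0,c_1>0$ with the following property. If
$\delta^2\leq c_0\Phi$, there are $k\geq1$, $k$-frames $U,V$ and angles
$\theta_i\in(0,\arccos\frac14]$ such that
\[
U^tV=\diag(\cos\theta_1,\dots,\cos\theta_k),\qquad\sum_i\theta_i^2\geq c_1\Phi,\qquad
W_2(\mu_{U^t},\mu_{V^t})\leq4\delta.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: two almost orthogonal subspaces.} The expression in \eqref{eq:Phi} is
bilinear in $(A,B)$. So its maximum is attained at two orthogonal projections
$P_0,Q_0$ and some coupling $(Z,Z')$. Let $K:=\E[Z\otimes Z']$, so that $\|K\|\leq1$.
Take a singular value decomposition $P_0Q_0=\sum_i\sigma_iu_i\otimes w_i$ with
$\sigma_i\in(0,1]$. Then $\la u_i,w_j\ra$ equals $\sigma_i$ if $i=j$ and $0$
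otherwise, and
\[
\Phi/2=\sum_i\sigma_i\la u_i,(K-I)w_i\ra.
\]
Keep only the indices with a positive term; there are some, as $\Phi>0$. Since
$\la u_i,(K-I)u_i\ra\leq0$, for these indices $\sigma_i<1$ and
\[
w_i=\sigma_iu_i+(1-\sigma_i^2)^{1/2}u_i',\qquad\la u_i,(K-I)u_i'\ra>0,
\]
where $u_1,u_1',u_2,u_2',\dots$ are orthonormal. Define
$v_i:=\frac{\sigma_i}8u_i+(1-\frac{\sigma_i^2}{64})^{1/2}u_i'$. Then
$\la u_i,(K-I)v_i\ra\geq\la u_i,(K-I)w_i\ra$. Let $U,V$ be the frames with columns
$u_i,v_i$, and let $P:=UU^t$ and $Q:=VV^t$. We have shown that
\[
\|U^tV\|\leq1/8\quad\text{and}\quad|P-Q|^2-W_2^2(\mu_P,\mu_Q)\geq\Phi/8.
\]

\emph{Step 2: the midpoint produces two new frames.} Let $Z,Z_1,Z_2$ now be given by
Lemma \ref{lem:mid} for $P,Q$, and let $T$ be the square root of the covariance of
$PZ_1+QZ_2$. Taking $c_0\leq1/16$ and using \eqref{eq:root}, we get
\begin{equation}\label{eq:gain}
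\E\la PZ_1,QZ_2\ra-\tr(PQ)\geq\Phi/32,\qquad\|PZ_1+QZ_2-TZ\|_2\leq3\delta.
\end{equation}
The block matrix $M:=(U\ V)$ satisfies $M^tM\geq\frac78I$, and its range contains
that of $T$. Hence $T=MM_*^t=UU_*^t+VV_*^t$ for a unique $M_*=(U_*\ V_*)$. If $\Gamma$
is the covariance of $(U^tZ_1,V^tZ_2)$, then $M\Gamma M^t=TT^t=MM_*^tM_*M^t$, so
$M_*^tM_*=\Gamma$. In particular, $U_*$ and $V_*$ are frames. By \eqref{eq:gain} and
the lower bound on $M^tM$,
\begin{equation}\label{eq:star}
\|U^tZ_1-U_*^tZ\|_2\leq4\delta,\qquad\|V^tZ_2-V_*^tZ\|_2\leq4\delta.
\end{equation}

Let $a$ be a unit vector and $u:=Ua$. We have $0\leq T\leq2I$ and
$|Tu|=\|\la u,Z_1\ra+\la Qu,Z_2\ra\|_2\geq7/8$. Thus
$\la u,Tu\ra\geq|Tu|^2/2\geq49/128$, and
\begin{equation}\label{eq:acute}
\la Ua,U_*a\ra=\la u,Tu\ra-\la V^tu,V_*^tu\ra\geq\frac{49}{128}-\frac18>\frac14.
\end{equation}
The same holds for $V$ and $V_*$.

\emph{Step 3: the new frames differ from the old ones.} Set
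\[
\eps:=\max\{\|P(Z_1-Z)\|_2,\ \|Q(Z_2-Z)\|_2\}.
\]
We claim that $\eps^2\geq c\Phi$. The idea is that a smaller displacement could be
repeated many times, and the gains would add up to more than \eqref{eq:Phi} allows.

Let $\xi:=Z_1-Z$. Adding the inequalities given by \eqref{eq:Phi} for $(Z,Z_1)$ and
for $(Z_1,Z)$, we find $-\E\la A\xi,B\xi\ra\leq\Phi$ for all $A,B\in\cS$. Let $A$ be
the projection onto the span of the vectors $(\sqrt3u_i+u_i')/2$, and $B$ the
projection onto the span of the vectors $(\sqrt3u_i-u_i')/2$. Then
$\la A\xi,B\xi\ra=\frac18\sum_i(3\la u_i,\xi\ra^2-\la u_i',\xi\ra^2)$, and therefore
\[
\|Q\xi\|_2^2\leq\E\sum_i\big(\la u_i,\xi\ra^2+\la u_i',\xi\ra^2\big)\leq4\eps^2+8\Phi.
\]
Let $Y_0,\dots,Y_p$ be a Markov chain in which every pair $(Y_l,Y_{l+1})$ has the law
of $(Z,Z_1)$, and put $g:=\E\la QZ,P\xi\ra$. Since
$\|Q(Y_l-Y_0)\|_2\leq l\|Q\xi\|_2$, \eqref{eq:Phi} gives
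\begin{align*}
\frac\Phi2\geq\E\la QY_0,P(Y_p-Y_0)\ra
&=pg-\sum_{l=0}^{p-1}\E\la Q(Y_l-Y_0),P(Y_{l+1}-Y_l)\ra\\
&\geq pg-\frac{p^2}2\,\eps\sqrt{4\eps^2+8\Phi}.
\end{align*}
Exchanging the roles of $U$ and $V$ gives the same bound for
$g':=\E\la PZ,Q(Z_2-Z)\ra$. By \eqref{eq:gain},
\[
\frac\Phi{32}\leq g+g'+\E\la P(Z_1-Z),Q(Z_2-Z)\ra
\leq\frac\Phi p+p\,\eps\sqrt{4\eps^2+8\Phi}+\eps^2.
\]
The choice $p=64$ proves the claim. By \eqref{eq:star},
$\eps\leq4\delta+\max\{|U_*-U|,|V_*-V|\}$. So, if $c_0$ is small enough, we may assume
by symmetry that $|U_*-U|^2\geq c\Phi$.

\emph{Step 4: diagonalization.} By the normal form of the skew-symmetric part of
$U^tU_*$, the domain of $U$ is the orthogonal sum of two subspaces on each of which
the bilinear form $\la Ua,U_*b\ra$ is symmetric. One of them carries at least half of
$|U_*-U|^2$. Choose an orthonormal basis $(a_i)$ of it that diagonalizes the form, and
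discard the vectors with $Ua_i=U_*a_i$. The frames with columns $Ua_i$ and $U_*a_i$
are the required ones. Indeed, $\cos\theta_i\geq1/4$ by \eqref{eq:acute}, and
$\theta_i\geq|Ua_i-U_*a_i|$. The bound on the distance follows by projecting the first
inequality in \eqref{eq:star}.
\end{proof}

\begin{lemma}\label{lem:sym}
Let $U,V$ be $k$-frames and $D:=W_2(\mu_{U^t},\mu_{V^t})$. Let $A$ be symmetric with
$I/9\leq A\leq9I$ and $AV=U$, and let $B:=\sum_it_iv_i\otimes v_i$ with
$t_i\in[0,1]$. Write $(I+B)A=TR$, with $T$ symmetric positive definite and $R$
orthogonal. Then $d(R)\leq C(D+\delta)$.
\end{lemma}

\begin{proof}
Apply Lemma \ref{lem:mid} to $A/9$ and $B/9$. After rescaling, its conclusions hold
for $A,B$ with $9\delta$ in place of $\delta$. Since $AV=U$, every coupling
$Z_1,Z_2\sim\mu$ satisfies
\[
\|AZ_1-BZ_2\|_2^2=|A|^2+|B|^2-2\sum_it_i
+\sum_it_i\,\E\big(\la u_i,Z_1\ra-\la v_i,Z_2\ra\big)^2.
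\]
The last sum is at most $D^2$ for some coupling. Hence it is at most
$D^2+81\delta^2$ for the coupling given by Lemma \ref{lem:mid}. As
\[
BAZ_1-BZ_2=\sum_it_i\big(\la u_i,Z_1\ra-\la v_i,Z_2\ra\big)v_i
\]
and $t_i^2\leq t_i$, we get $\|BAZ_1-BZ_2\|_2\leq D+9\delta$. Thus
$\|TRZ_1-SZ\|_2\leq D+18\delta$. The covariance of $TRZ_1$ is $T^2$, so
\eqref{eq:root} gives $\|T(RZ_1-Z)\|_2\leq3(D+18\delta)$. We conclude because
$\|T^{-1}\|\leq9$.
\end{proof}

Call two $k$-systems $\bPi,\bPi'$ \emph{adjacent} if there are mutually orthogonal
three-dimensional subspaces $\Lambda_1,\dots,\Lambda_k$ with
$\Pi_i,\Pi_i'\subseteq\Lambda_i$ for all $i$.

\begin{lemma}\label{lem:move}
If $\bPi$ and $\bPi'$ are adjacent, then $\omega(\bPi')\leq C(\omega(\bPi)+\delta)$.
\end{lemma}

\begin{proof}
Identify each $\Lambda_i$ isometrically with $\R^3$ so that $\Pi_i=e_3^\perp$. In each
$\Lambda_i$ take $v_i:=e_1$, $u_i:=(4/5,3/5,0)$, $t_i:=1$, and
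\[
A|_{\Lambda_i}:=\begin{pmatrix}4/5&3/5&0\\3/5&2&1\\0&1&2\end{pmatrix},
\quad\text{so that}\quad
M:=(I+B)A|_{\Lambda_i}=\begin{pmatrix}8/5&6/5&0\\3/5&2&1\\0&1&2\end{pmatrix}.
\]
Let $A$ be the identity on the orthogonal complement. By Gershgorin's theorem,
$I/5\leq A\leq4I$. The frames $U$ and $V$ differ by a rotation of $\bPi$, so
$D\leq\omega(\bPi)$. Let $M=T_0R_0$ be the polar decomposition; here
$R_0\in\mathrm{SO}(3)$ because $\det M>0$. By Lemma \ref{lem:sym}, the matrix $R$ that
acts as $R_0$ on every $\Lambda_i$ and fixes the complement satisfies
$d(R)\leq C(\omega(\bPi)+\delta)$.

Suppose that $R_0e_3=\pm e_3$. Then $Me_3=\pm T_0e_3$, and the sign is $+$ because
$M_{33}>0$. Since $Me_3=M^te_3=(0,1,2)$ and $M^t=R_0^tT_0$, the rotation $R_0$ fixes
$(0,1,2)$ as well as $e_3$. So $R_0=I$, which is impossible as $M$ is not symmetric.
Therefore the axes $e_3$ and $R_0e_3$ are not parallel.

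Given two non-parallel axes, there is an integer $\ell$ such that every element of
$\mathrm{SO}(3)$ is a product of $\ell$ rotations taken alternately about them
\cite{Lo}. In our case $\ell$ is an absolute constant. Factor in all the $\Lambda_i$
simultaneously. Every rotation of $\bPi'$ becomes a product of $\ell$ matrices of the
form $R'$ or $RR'R^{-1}$, with $R'$ a rotation of $\bPi$. The claim follows from
\eqref{eq:d}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
The upper bound is contained in Proposition \ref{prop:formulas}. The last assertion
follows from \eqref{eq:d} and Lemma \ref{lem:rot}, with $k=\lfloor n/2\rfloor$ and all
angles equal to $1$. For the lower bound it suffices to prove that
$\delta^2\leq c_0\Phi$ implies $\rho\leq C\delta$. We shall decrease $c_0$ twice; no
other constant depends on it.

\emph{Step 1: one almost invariant system.} Take $U,V$ from Lemma \ref{lem:frames}.
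The planes $\Pi_i$ spanned by $u_i$ and $v_i$ form a system $\bPi$. Choose orthonormal
coordinates in $\Pi_i$ in which $v_i=(1,0)$ and $u_i=(\cos\theta_i,\sin\theta_i)$.
Define
\[
A|_{\Pi_i}:=\begin{pmatrix}\cos\theta_i&\sin\theta_i\\ \sin\theta_i&8\end{pmatrix},
\]
and let $A$ be the identity on the complement. Each block has determinant at least $1$
and trace at most $9$, so $I/9\leq A\leq9I$; also $AV=U$. The orthogonal polar factor
of a $2\times2$ matrix $M$ with positive trace and determinant is the rotation by
$\arctan((M_{21}-M_{12})/\tr M)$. So, if the planes are suitably oriented, the matrix
$R$ in Lemma \ref{lem:sym} is the rotation of $\bPi$ with angles
\[
\arctan\frac{t_i\sin\theta_i}{8+(1+t_i)\cos\theta_i}.
\]
As $t_i$ runs over $[0,1]$, the $i$-th angle covers $[0,\theta_i/20]$. By Lemma
\ref{lem:sym}, all these rotations satisfy $d(R)\leq C\delta$. Taking powers, we find
for every integer $p\geq1$ that
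\begin{equation}\label{eq:powers}
d(R)\leq Cp\delta\quad\text{for every rotation $R$ of $\bPi$ with angles }
0\leq\psi_i\leq p\theta_i.
\end{equation}

Choose $\psi_i:=p\theta_i$ if $\theta_i\leq1/p$, and $\psi_i:=0$ otherwise. Lemma
\ref{lem:rot} and \eqref{eq:powers} give
\[
\sum_{\theta_i\leq1/p}\theta_i^2\leq\frac{3\Phi}{p^2}+C\delta^2.
\]
Fix an absolute $p$ and decrease $c_0$ so that the right-hand side is at most
$c_1\Phi/2$. Then at least $c\Phi$ of the angles $\theta_i$ exceed $1/p$. Keep only the
corresponding planes. For them $7p\theta_i>2\pi$, so \eqref{eq:powers}, with $7p$ in
place of $p$, covers all their rotations. After renaming, we have a $k$-system $\bPi$
with
\begin{equation}\label{eq:system}
k\geq\max\{1,c\Phi\}\quad\text{and}\quad\omega(\bPi)\leq C\delta.
\end{equation}
If $n\geq6$, keep only $\min\{k,\lfloor n/6\rfloor\}$ of the planes, and if $n\leq5$
keep only one. This divides $k$ by at most $6$, so \eqref{eq:system} remains true.

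\emph{Step 2: all $k$-systems are almost invariant.} Let $\bPi'$ be any $k$-system.
Two $k$-frames with orthogonal ranges determine a $k$-system, whose $i$-th plane is
spanned by their $i$-th columns. Represent $\bPi$ by $(U_1,U_2)$ and $\bPi'$ by
$(U_5,U_6)$. If $n\geq6$, then $6k\leq n$, so there are $k$-frames $U_3,U_4$ whose
ranges are orthogonal to each other and to those of the other four. Consecutive terms
of
\[
(U_1,U_2),\ (U_2,U_3),\ (U_3,U_4),\ (U_4,U_5),\ (U_5,U_6)
\]
are then adjacent. If $3\leq n\leq5$, then $k=1$, and a plane sharing a line with each
of the two given planes is adjacent to both. If $n=2$, there is only one plane. In all
cases, at most four applications of Lemma \ref{lem:move} give
$\omega(\bPi')\leq C\delta$.

\emph{Step 3: $k$ is proportional to $n$.} By Step 2 and \eqref{eq:d}, for every
integer $q\geq1$, every rotation $R$ of a system of at most $qk$ planes satisfies
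$d(R)\leq Cq\delta$. By \eqref{eq:system}, we can fix an absolute $q$ with
$qk\geq5\Phi$. If $qk\leq n/2$, we can rotate $qk$ orthogonal planes by the angle $1$,
and Lemma \ref{lem:rot} gives
\[
5\Phi\leq qk\leq3\Phi+Cq^2\delta^2.
\]
This is impossible once $Cq^2c_0\leq1$. Hence $qk>n/2$.

Every $R\in\mathrm{SO}(n)$ is a rotation of an $\lfloor n/2\rfloor$-system, so
$d(R)\leq C\delta$ on the whole of $\mathrm{SO}(n)$. The Haar average
$\nu:=\int\mu_R\,dR$ is radially symmetric, because $\mathrm{SO}(n)$ acts transitively
on spheres for $n\geq2$. By convexity of $W_2^2$ under mixtures,
\[
\rho^2\leq W_2^2(\mu,\nu)\leq\int_{\mathrm{SO}(n)}d(R)^2\,dR\leq C\delta^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:asymptotic}]
Proposition \ref{prop:formulas} shows that (iii) implies (i), and (i) clearly implies
(ii). Assume (ii) and fix $\kappa$. If a midpoint is within $\eta\sqrt n$ of
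$\nu\in\LS(\mu^n)$, then $\exc(\nu)\leq(2\eta+\eta^2)n$. Every matrix in $\cS$ is
within $\sqrt n/\kappa$ of $\cS_\kappa$. By \eqref{eq:lip},
$\limsup_n\Delta_2(\mu^n)/n\leq4/\kappa$. Letting $\kappa\to\infty$ and applying
Theorem \ref{th:main}, we obtain (iii).
\end{proof}

\begin{remark}\label{rem:differ}
The two formulas differ at the leading order. For two positive definite matrices
$A,B\in\cS$ with equal weights and a Gaussian generator, $\min J$ equals both the
number $J_0$ in the proof of Proposition \ref{prop:formulas} and
$W_2^2(\mu_A,\mu_B)/4$. The Gaussian distance formula \cite{Ge} then gives
\[
|X_\bl|^2-|A_\bl|^2=\tfrac12\big(\tr(AB^2A)^{1/2}-\tr(AB)\big),
\]
which is positive unless $AB=BA$. Let $A$ and $B$ be block diagonal, with
$\lfloor n/2\rfloor$ copies of a fixed non-commuting pair of $2\times2$ matrices and,
if $n$ is odd, a last entry equal to $1$. They lie in $\cS_\kappa$ for a fixed
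$\kappa$, and for every normalized $\mu$,
\[
W_2(\mu_{X_\bl},\mu_{A_\bl})\geq|X_\bl|-|A_\bl|\geq c\sqrt n.
\]
For the generator of Theorem \ref{th:example}(ii), the midpoint of $\mu_A$ and $\mu_B$
is thus within a bounded distance of $\LS(\mu)$, and at distance at least
$c\sqrt n-C$ from the element predicted by \eqref{eq:X}.
\end{remark}

{\small
\begin{thebibliography}{99}

\bibitem{AC} M. Agueh and G. Carlier. Barycenters in the Wasserstein space.
\emph{SIAM J. Math. Anal.} 43 (2011), 904--924.

\bibitem{Al} P. Aldrigo. On the closure under barycenters of location-scatter families
with a normalized generator. arXiv:2610.32446 (2026).

\bibitem{AE} P. C. \'Alvarez-Esteban, E. del Barrio, J. A. Cuesta-Albertos and
C. Matr\'an. A fixed-point approach to barycenters in Wasserstein space.
\emph{J. Math. Anal. Appl.} 441 (2016), 744--762.

\bibitem{AR} J. Ansari and L. R\"uschendorf. Quadratic Wasserstein transport for
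elliptical distributions. arXiv:2611.32773 (2026).

\bibitem{AY} H. Araki and S. Yamagami. An inequality for Hilbert--Schmidt norm.
\emph{Comm. Math. Phys.} 81 (1981), 89--96.

\bibitem{BGG} F. Bolley, I. Gentil and A. Guillin. Dimensional improvements of the
logarithmic Sobolev, Talagrand and Brascamp--Lieb inequalities.
\emph{Ann. Probab.} 46 (2018), 261--301.

\bibitem{DCK} O. E. Dai, D. Cullina and N. Kiyavash. Database alignment with Gaussian
features. In \emph{Proceedings of AISTATS} (2019).

\bibitem{Ge} M. Gelbrich. On a formula for the $L^2$ Wasserstein metric between
measures on Euclidean and Hilbert spaces. \emph{Math. Nachr.} 147 (1990), 185--203.

\bibitem{HK} K. Hamm and A. Korzeniowski. On Wasserstein distances for affine
transformations of random vectors. \emph{Found. Data Sci.} 6 (2024), 468--491.

\bibitem{KL} B. Klartag and J. Lehec. Affirmative resolution of Bourgain's slicing
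problem using Guan's bound. \emph{Geom. Funct. Anal.} 35 (2025).

\bibitem{KN} D. Kunisky and J. Niles-Weed. Strong recovery of geometric planted
matchings. In \emph{Proceedings of the ACM--SIAM Symposium on Discrete Algorithms}
(2022).

\bibitem{Lo} F. Lowenthal. Uniform finite generation of the rotation group.
\emph{Rocky Mountain J. Math.} 1 (1971), 575--586.

\end{thebibliography}
}

\end{document}
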